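# A Sharp Concentration Threshold for Stein Domination under Group-R2 Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Group-R2 prior divides a total variance among $G$ groups of sizes $p_g$ and then within each group, using Dirichlet concentrations $a_G$ and $c_g$. Its posterior mean is known to leave very large signals unshrunk. For known residual variance, we ask when this robustness can be strengthened to the guarantee that the posterior mean never has larger risk than least squares. The answer is governed by a constant $c_\star\approx2.54$, defined through Bessel functions. If $c_g\le c_\star$ and $a_G\le p_gc_g$ in all groups, the guarantee fails for every design of full column rank and every positive definite quadratic loss. Conversely, consider the normal means model, and let the first shape of the prior on $R^2$ equal $Ga_G$. Every sufficiently large group with $c_g>c_\star$ then has smaller risk than least squares at every coefficient vector. For a fixed prior on $R^2$, groups of size of order $\log G$ suffice, and this order cannot be reduced. We also answer an open question about this prior: in the normal means model with $a_G\le p_gc_g$, a fixed observation retains shrinkage as others in its group diverge if and only if $c_g<1/2$.

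## 1 Introduction

When predictors come in known groups, a shrinkage prior can use the grouping to decide where signal is likely to be. R2-based priors start from a distribution for the proportion of explained variance and share the implied total variance among the coefficients (Zhang et al., 2022). The Group-R2 prior of Aguilar et al. (2025) does this in two Dirichlet stages, as does the related prior of Yanchenko, Irie and Sugasawa (2025).

A user of such a prior needs to know what it costs when the structure it favors is absent. Aguilar et al. (2025) give two reassurances. Their Proposition 8 shows bounded influence for a horseshoe-type marginal, and their Theorem 1 shows that the posterior mean approaches the data on any set of diverging observations. Neither result compares risks. The classical stronger requirement is that the posterior mean *dominate* least squares, so that shrinkage costs nothing in mean squared error whatever the truth.

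In this work, we determine how far robustness can be improved in this direction. The within-group concentration has a critical value $c_\star\approx2.54$. Under a condition met by every Group-R2 prior in the experiments of Aguilar et al. (2025), domination is impossible at or below $c_\star$ for every design of full column rank. In the normal means model, the maximum risk of those experimental priors exceeds that of least squares by a factor bounded away from one. Above $c_\star$, under an orthogonal design and group-level coupling, each large group dominates least squares separately. An inactive large group is also estimated with vanishing relative risk, however strong the other groups are.

Aguilar et al. (2025) further ask how much shrinkage a small observation keeps when its neighbors grow, and relate this to the conditional Lindley paradox of Som, Hans and MacEachern (2016). We compute the limit, which has a different threshold, $c_g=1/2$.

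Proper Bayes estimators that dominate least squares go back to Strawderman (1971) and Fourdrinier, Strawderman and Wells (1998). Polson and Scott (2012) studied the half-Cauchy prior on a global scale numerically. Maruyama and Matsuda (2023), the closest earlier work, give sufficient conditions for a class of U-shaped priors on a global shrinkage factor. Bhagwat, Strawderman and George (2026) treat multiple shrinkage. These results concern spherically symmetric priors or combinations of them, whereas the Group-R2 prior gives each coefficient its own scale. Zhou and Hwang (2005) and Maruyama (2014) obtain domination with coordinatewise shrinkage, but use thresholding rules rather than posterior means.

Much of the theory for global-local priors concerns asymptotic minimaxity over sparse classes (Ghosh and Chakrabarti, 2015), and recent theory for R2 priors concerns contraction rates (Aguilar et al., 2026). Neither property implies domination. We know of no earlier exact threshold for domination in a family of Dirichlet variance decompositions.

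## 2 Methods

Section 2.1 fixes notation and Section 2.2 defines the critical concentration. The lower bounds are in Section 2.3 and the matching domination result is in Section 2.4. Section 2.5 treats small observations, and Section 2.6 collects the consequences for hyperparameters. Proofs are deferred to the Appendix.

### 2.1 Group-R2 priors and risk

Let $y=Xb+\varepsilon$ with $\varepsilon\sim\operatorname{Normal}(0,\sigma^2I)$ and $\sigma$ known. The prior scales with $\sigma$, so we set $\sigma=1$. The $p$ coefficients form $G$ groups of sizes $p_g$. We index them by $j$ or by $(g,l)$. The prior is
$$
\begin{gathered}
b_{gl}\mid u\sim\operatorname{Normal}(0,u_{gl}),\qquad u_{gl}=\tau^2\phi_g\varphi_{gl},\\
\tau^2\sim\operatorname{BetaPrime}(a_1,a_2),\quad \phi\sim\operatorname{Dirichlet}(a_G,\dots,a_G),\quad \varphi_g\sim\operatorname{Dirichlet}(c_g,\dots,c_g).
\end{gathered}
$$
The latent variables are independent, and $R^2=\tau^2/(1+\tau^2)\sim\operatorname{Beta}(a_1,a_2)$. With $s_g=\sum_lu_{gl}$ and $s=\sum_gs_g$, the variances have density
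$$
\pi(u)\propto s^{a_1-Ga_G}(1+s)^{-a_1-a_2}\prod_g\Big\{s_g^{a_G-p_gc_g}\prod_lu_{gl}^{c_g-1}\Big\}.\tag{1}
$$
Following Aguilar et al. (2025), *group-level coupling* means $a_1=Ga_G$. *Full coupling* means that, in addition, $a_G=p_gc_g$ for all $g$.

Let $\hat b=\mathbb E(b\mid y)$. In the normal means model $X=I$, define
$$
\mathcal R_g(b)=\mathbb E_b\|\hat b_g-b_g\|_2^2,\qquad \mathcal R(b)=\sum_g\mathcal R_g(b).
$$
Least squares is minimax with constant risk $p$. Hence $\hat b$ is minimax exactly when $\mathcal R(b)\le p$ for all $b$. As the unique Bayes rule for a proper prior with finite Bayes risk, $\hat b$ is always admissible.

### 2.2 The critical concentration

Let $K_\nu$ denote the modified Bessel function of the second kind.

**Proposition 1 (Critical concentration).** *For $c\ge2$, the equation $xK_{c-3/2}(x)=K_{c-1/2}(x)$ has a unique positive root $x_c$. The function*
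$$
\Delta(c)=2x_c^2-4c+3
$$
*is continuous and strictly decreasing, with $\Delta(2)=\sqrt5-2$. It has a unique zero $c_\star$, and $9/4<c_\star<3$.*

Numerically, $c_\star\approx2.54$. The proofs use only the stated bounds.

The constant arises from the normal-gamma prior (Griffin and Brown, 2010). Let $U\sim\operatorname{Gamma}(c,1/2)$, with shape $c$ and rate $1/2$. Let $b\mid U\sim\operatorname{Normal}(0,U/\theta^2)$, and let $f_\theta$ be the marginal density of one observation $y\mid b\sim\operatorname{Normal}(b,1)$. Define
$$
\psi_\theta=-f_\theta'/f_\theta,\qquad S_\theta=\psi_\theta^2-2\psi_\theta',\qquad T_\theta=-\theta\,\partial_\theta\log f_\theta .
$$
The posterior mean is $y-\psi_\theta(y)$, and $S_\theta$ is the unbiased estimate of its excess risk (Stein, 1981). In a large group, the data select a value of $\theta$ at which the average of $T_\theta$ is near zero. The next result shows that such a value always reduces risk when $c>c_\star$.

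**Proposition 2 (Risk at a fitted scale).** *Let $c>c_\star$ and $\theta>0$. For every random variable $Y$ with $\mathbb E|Y|<\infty$,*
$$
\mathbb E\,T_\theta(Y)\le0\quad\Longrightarrow\quad\mathbb E\,S_\theta(Y)<0 .
$$

Note that $c_\star$ is defined by a noiseless problem in which all signals have the same magnitude. Proposition 2 shows that no noise level and no other signal distribution requires a larger concentration.

### 2.3 Lower bounds on the risk

**Theorem 1 (No domination up to the threshold).** *Suppose that $a_G\le p_gc_g$ and $c_g\le c$ for every $g$.*

*(a) Let $c\le c_\star$, let $X$ have full column rank, and let $W$ be positive definite. There is $x\in\mathbb R^p$ such that, with $b=rx$ and $\|z\|_W^2=z'Wz$,*
$$
\lim_{r\to\infty}r^2\Big\{\mathbb E_b\|\hat b-b\|_W^2-\mathbb E_b\|\hat b^{\rm OLS}-b\|_W^2\Big\}>0 .
$$

*(b) Let $c<c_\star$, $a_1\le Ga_G$ and $X=I$. There are $B,\eta>0$, depending only on $c$, such that*
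$$
\mathcal R(B,\dots,B)\ge(1+\eta)\,p .
$$

Part (a) covers both estimation and prediction loss, and it allows any prior shapes for $R^2$. The failure occurs for large signals, which is the regime of the tail robustness theorem of Aguilar et al. (2025). Part (b) is uniform in the dimension and the partition.

The Group-R2 priors in the experiments of Aguilar et al. (2025) have $p_g=10$, $a_G\le1$, $c_g\in\{1/2,1\}$ and $a_1\le Ga_G$. They therefore satisfy the hyperparameter conditions of both parts. The unfavorable signals are dense, so the theorem is compatible with good performance under sparsity.

### 2.4 Domination of least squares

Write $\log_+x=\max(\log x,0)$.

**Theorem 2 (Group-wise domination above the threshold).** *Let $X=I$ and $c>c_\star$.*

*(a) There is $C$, depending only on $c$, with the following property. Under group-level coupling, if group $g$ has $c_g=c$ and*
$$
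p_g\ge C\big\{(1+a_1+a_2)\log(ep_g)+\log_+(1/a_G)\big\},\tag{2}
$$
*then $\mathcal R_g(b)<p_g$ for every $b\in\mathbb R^p$.*

*(b) For every $\epsilon>0$, the constant $C=C(c,\epsilon)$ can be chosen so that, in addition, $\mathcal R_g(b)\le\epsilon p_g$ whenever $\|b_g\|_1\le p_g/C$.*

*(c) Under full coupling with $c_g=c$ for all $g$, there is $p_0=p_0(c,a_2)$ such that $\mathcal R(b)<p$ for every $b$ whenever $p\ge p_0$.*

Parts (a) and (b) place no condition on the sizes, concentrations or coefficients of the other groups. They also hold when $X'X=nI$ with $n\ge1$, if coefficients are measured in units of $n^{-1/2}$. Part (c) concerns the nongrouped R2D2 prior with a normal kernel. Together with Theorem 1, it shows that this prior is minimax in all sufficiently large dimensions if and only if its concentration exceeds $c_\star$.

Condition (2) permits exponentially small $a_G$, and hence strong sparsity across groups. This allowance cannot be enlarged. The obstruction is the familiar price of performing very well at one point (Bickel, 1983).

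**Proposition 3 (Necessary group size).** *Let $X=I$, assume group-level coupling, and suppose that $q=\log(1/a_G)\ge64p_g$. For any $c_g>0$, we have $\mathcal R_g(b)\ge q/32\ge2p_g$ whenever $\|b_g\|_2^2=q/4$.*

Keeping the prior on $R^2$ fixed as groups are added, we obtain the following directly from Theorem 1(a), Theorem 2(a) and Proposition 3.

**Corollary 1 (Minimaxity with a fixed prior on $R^2$).** *Fix $a_1,a_2,c>0$. Let $X=I$, with $G$ groups of size $m\ge a_1/c$, and let $a_G=a_1/G$ and $c_g=c$.*

1. *If $c\le c_\star$, then $\hat b$ is not minimax for any $G$ or $m$.*
2. *If $c>c_\star$, there is $C=C(c,a_1,a_2)$ such that $\hat b$ is minimax whenever $m\ge C\log(eG)$. It is not minimax whenever $m\le\frac1{64}\log(G/a_1)$.*

### 2.5 Shrinkage of small observations

In the normal means model, $\hat b_i=\{1-\mathbb E(\kappa_i\mid y)\}y_i$, where $\kappa_i=1/(1+u_i)$.

**Proposition 4 (Retained shrinkage).** *Let $X=I$. Let $y_j=rv_j$ with $v_j\ne0$ for $j$ in a set $J$, and fix the other observations. Suppose that $i\notin J$ lies in a group $g$ that meets $J$, and that $a_G\le p_gc_g$. As $r\to\infty$, the posterior of $\kappa_i$ converges weakly to the point mass at zero if $c_g\ge1/2$. If $c_g<1/2$, it converges to the distribution on $(0,1)$ with density proportional to*
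$$
\kappa^{-c_g-1/2}(1-\kappa)^{c_g-1}e^{-\kappa y_i^2/2}.
$$
*In particular, if $y_i=0$, then $\mathbb E(\kappa_i\mid y)\to(1-2c_g)_+$.*

The limit depends on the prior only through $c_g$.

### 2.6 Hyperparameter specification

In the setting of Corollary 1 with large groups, there are three regimes.

| Concentration | A small observation stays shrunk as a neighbor diverges | Dominates least squares |
|---|---|---|
| $c<1/2$ | yes | no |
| $1/2\le c\le c_\star$ | no | no |
| $c>c_\star$ | no | yes |

**Sparsity within groups.** A user who expects small coefficients next to very large ones should take $c_g<1/2$, and must then give up domination.

**Sparsity across groups.** A user who expects whole groups to be inactive can take $c_g=3$ and a small $a_G$. For large groups, Theorem 2 then gives both domination and strong shrinkage of the inactive groups.

## 3 Discussion

We have located the boundary at which the tail robustness of the Group-R2 posterior mean can be improved to domination of least squares. The two stages of the decomposition play different roles. The concentration across groups may be exponentially small in the group size, while the concentration within groups must exceed a fixed constant.

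Several restrictions remain. We assume a known residual variance. The domination results need an orthogonal design, and their constants come from a compactness argument, so they do not certify a particular size such as $p_g=10$. Theorem 1 and Proposition 4 do not cover $a_G>p_gc_g$, where the representation by conditionally independent gamma variances is not available to us.

## Appendix A: Proofs

We write $N(x;0,v)$ for a normal density. By the *correlation inequality* we mean Chebyshev's inequality: two functions of one random variable have nonnegative covariance if they are monotone in the same direction, and nonpositive covariance if they are monotone in opposite directions. It is a standard tool in minimaxity proofs (Maruyama and Matsuda, 2023).

### Scalar identities

Fix $c\ge2$, put $\gamma=2c-2$, and let $U\sim\operatorname{Gamma}(c,1/2)$. For $v\ge0$, let $x\mid U\sim\operatorname{Normal}(0,v+U)$, with marginal density $f$ and posterior expectation $\mathbb E_x$. With $\kappa=1/(v+U)$, define
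$$
\begin{gathered}
k=\mathbb E_x\kappa,\qquad \mu=x^2k,\qquad d=x^2\operatorname{Var}_x(\kappa)/k,\qquad T=\mathbb E_x\{U(x^2\kappa^2-\kappa)\},\\
\psi=-f'/f=xk,\qquad A=f''/f=\mathbb E_x(x^2\kappa^2-\kappa),\qquad S=\psi^2-2\psi'=2A-\psi^2 .
\end{gathered}
$$
Direct calculation gives
$$
xk'=-dk,\qquad A=k(\mu+d-1),\qquad S=k(\mu+2d-2),\qquad \mu=1+T+vA.\tag{3}
$$
The quantity $x^2\kappa^2-\kappa$ is twice the derivative of the log likelihood in $U$. Integration by parts therefore gives
$$
A=1-\gamma\,\mathbb E_x(1/U),\qquad T=\mathbb E_xU-2c.\tag{4}
$$
The posterior of $U$ has a monotone likelihood ratio in $|x|$. Hence $k$ decreases in $|x|$, while $A$, $T$ and $\mu$ increase. Also $A<1$ and $T\ge-1$.

For $v=0$ we write $f_\circ,\psi_\circ,A_\circ,S_\circ$, and we write $t(x)$ for $\mu$. The functions of Section 2.2 correspond to $v=\theta^2$ and $x=\theta y$:
$$
\psi_\theta(y)=\theta\psi(x),\quad A_\theta(y):=f_\theta''(y)/f_\theta(y)=\theta^2A(x),\quad S_\theta(y)=\theta^2S(x),\quad T_\theta(y)=T(x).
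$$

### Proof of Proposition 1

Take $v=0$ and $x>0$. Then $f_\circ(x)\propto x^{c-1/2}K_{c-1/2}(x)$, and the large-argument expansion of $K_\nu$ gives
$$
\psi_\circ(x)=K_{c-3/2}(x)/K_{c-1/2}(x)=1-(c-1)/x+O(x^{-2}).\tag{5}
$$
Equations (3) and (4) yield
$$
1/k=t+d+\gamma-1,\qquad xt'=t(2-d),\qquad xd'=d/k-t(2-d).\tag{6}
$$
Since $k(0)=1/(\gamma-1)$, both $t$ and $d$ tend to zero as $x\to0$. Since $1/k-t=x(1/\psi_\circ-\psi_\circ)$, Equation (5) shows that $d\to1$ as $x\to\infty$.

Wherever $d\ge1$, Equation (6) gives $xd'\ge1/k-t\ge\gamma$, which would force $d\to\infty$. Thus $0<d<1$, and $t$ increases strictly from $0$ to $\infty$. This proves that $x_c$, the root of $t(x)=1$, exists and is unique.

Write $d=\delta(t)$. By (6), $x_c^2=\delta(1)+\gamma$, so $\Delta(c)=2\delta(1)-1$. Moreover,
$$
t(2-\delta)(1+\delta')=\delta(t+\delta+\gamma-1).\tag{7}
$$

**A comparison principle.** Let $\ell$ be continuously differentiable and put $F=\delta-\ell$. Equation (7) becomes $t(2-\delta)F'=P+QF$, where
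$$
P=\ell(t+\ell+\gamma-1)-t(2-\ell)(1+\ell'),\qquad Q=t(2+\ell')+\delta+\ell+\gamma-1 .
$$
Multiplying $F$ by a positive integrating factor gives a function $\tilde F$ whose derivative has the sign of $P$. We use the following consequence.

(∗) *If $\ell$ is nonnegative and nondecreasing on $[t_1,\infty)$, $\ell(\infty)\ge1$, and $P>0$ on $(t_1,\infty)$, then $F<0$ on $[t_1,\infty)$.*

Otherwise $F$ would become positive and, since $Q>0$, would increase from then on. This contradicts $\limsup F\le0$.

**Monotonicity.** Suppose that $\delta'(t_0)\le0$, and take the constant $\ell=\delta(t_0)<1$. Then $P(t_0)\le0$, and $P$ is strictly decreasing. Hence $\delta<\ell$ beyond $t_0$, contradicting $\delta\to1$. Thus $\delta'>0$.

**Concavity.** Let $\ell$ be the tangent to $\delta$ at $t_0$, with slope $\beta>0$. Then $P$ is a quadratic with leading coefficient $2\beta(1+\beta)$, and $P(t_0)=0$. Let $t_1\ge t_0$ be its larger root. By (∗), $F<0$ on $[t_1,\infty)$, so $t_0<t_1$. The function $\tilde F$ increases up to $t_0$, vanishes there, and decreases on $(t_0,t_1)$. Hence $F\le0$ everywhere, and $\delta$ is concave.

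**Dependence on $c$.** Apply (∗) to the equation for a shape $c'>c$, taking for $\ell$ the solution for $c$. Here $P=2(c'-c)\ell>0$, so $\delta(1)$ is strictly decreasing in $c$. Continuity of $x_c$ follows from the implicit function theorem.

For $c=2$ we have $\psi_\circ=x/(1+x)$, so $x_2^2=x_2+1$ and $\Delta(2)=\sqrt5-2$. For $c=3$ we have $\psi_\circ=x(1+x)/(3+3x+x^2)$, so $x_3^3=3x_3+3$. This gives $x_3<2.12$ and $\Delta(3)<0$. Thus $c_\star$ exists and lies in $(2,3)$. At $c_\star$, Equation (7) gives $0<\delta'(1)=(\gamma+1/2)/3-1$. Hence $\gamma>5/2$ and $c_\star>9/4$. ∎

### Further scalar properties

Define $\Phi(t)=x^2S_\circ(x)=t\{t+2\delta(t)-2\}$. By (7),
$$
\Phi'(t)=\frac{2t\delta+4(\delta+\gamma-1)}{2-\delta}-2\gamma ,
$$
which is increasing. Thus $\Phi$ is convex, with $\Phi(0)=0$ and $\Phi(1)=\Delta(c)$.

We next show that
$$
\delta(t)<t/(1+t)\qquad\text{for }t\ge1\text{ and }c>c_\star.\tag{8}
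$$
For $\ell=t/(1+t)$, the ratio $P/\ell=\gamma-3+\ell-(t+2)/(1+t)^2$ increases to $\gamma-2>0$. Since $F(1)<0$, the function $F$ stays negative while $P\le0$. It is negative afterwards by (∗).

Since $\psi_\circ'=k(1-d)>0$, the density $f_\circ$ is log-concave and $|\psi_\circ|<1$. By (5) and (6), $t$ is $2$-Lipschitz and $|x|-C\le t(x)\le|x|$. Both $\psi_\circ$ and $A_\circ=1-\gamma k$ are continuous, with finite limits at $\pm\infty$.

Now $f_\theta$ is the convolution of $\theta f_\circ(\theta\,\cdot)$ with the standard normal density. Writing $\mathbb E_{y,\theta}$ for posterior expectation over the scalar coefficient $b$, we get
$$
\psi_\theta(y)=\theta\,\mathbb E_{y,\theta}\psi_\circ(\theta b),\quad A_\theta(y)=\theta^2\mathbb E_{y,\theta}A_\circ(\theta b),\quad T_\theta(y)=\mathbb E_{y,\theta}\,t(\theta b)-1.\tag{9}
$$
Convolution preserves log-concavity, so $d\le1$ for every $v$. The coefficient has posterior mean $y-\psi_\theta$ and variance $1-\psi_\theta'$. Hence
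$$
0\le\psi_\theta'\le1,\quad|\psi_\theta(y)|\le\min(|y|,\theta),\quad-1\le A_\theta(y)\le y^2,\quad\mathbb E_{y,\theta}|b-y|\le1+\theta.\tag{10}
$$
For $y\ge0$, we have $\theta\partial_\theta\psi_\theta=T_\theta'=\operatorname{Cov}_{y,\theta}\{t(\theta b),b\}\in[0,2\theta]$. Thus $|\psi_\theta(y)|$ is nondecreasing and $2$-Lipschitz in $\theta$.

Finally, for $\theta\ge\Theta$,
$$
\log f_\theta(y)\le\log f_\Theta(y)+c/\Theta^2-\tfrac12\{\psi_\theta(y)-\psi_\Theta(y)\}^2.\tag{11}
$$
At $y=0$, this follows from Jensen's inequality, which gives $f_\Theta(0)\ge e^{-c/\Theta^2}/\sqrt{2\pi}\ge e^{-c/\Theta^2}f_\theta(0)$. For $y>0$, the function $h=\psi_\theta-\psi_\Theta$ satisfies $h\ge0$, $h(0)=0$ and $h'\le1$. Hence $\int_0^yh\ge h(y)^2/2$, which proves (11).

### Proof of Proposition 2

We work with $v=\theta^2$ and $x=\theta|Y|$. Let $\bar d(x)=\max_{0\le x'\le x}d(x')$. By (3) and the correlation inequality,
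$$
\mathbb ES\le\mathbb Ek\cdot\mathbb E(\mu+2\bar d-2).
$$
It suffices to show that $\mathbb E(\mu+2\bar d)<2$. Replacing $x$ by $\max(x,x_0)$ can only increase this expectation, and $T(x)\to\infty$ by (9) and (10). Choosing $x_0$ suitably, we may therefore assume that $\mathbb ET=0$.

**A pointwise bound.** Put $\omega=1+v+T>0$. Equations (3) and (4) give
$$
A(1/k-v)=T+d,\qquad(1-A)(1/k-v)=\gamma\,\mathbb E_x(1/U)\,\mathbb E_x(U\kappa)/k\ge\gamma .\tag{12}
$$
The last step is the correlation inequality. Adding the two relations gives $1/k\ge\omega+d+\gamma-1$. By (6), there is therefore a noiseless observation $\tilde x$ with the same value of $k$, and $t=t(\tilde x)$ satisfies
$$
t+\delta(t)\ge\omega+d .
$$

We compare the two posteriors of $\kappa$ by the two-crossing argument of Karlin and Novikoff (1963). The ratio of the noisy density to the noiseless density is proportional to
$$
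(1-v\kappa)_+^{c-1}e^{(\tilde x^2-x^2)\kappa/2}.
$$
This ratio is log-concave, so it exceeds one exactly on an interval $(\kappa_1,\kappa_2)$. Both densities have mean $k$. Integrating $(\kappa-\kappa_1)(\kappa-\kappa_2)$ against their difference shows that the noisy variance is the smaller one. That is, $d\le\mu\,\delta(t)/t$.

Let $\alpha+\beta t$ be any tangent to $\delta$. By concavity it lies above $\delta$, and $\alpha\ge0$, $\beta>0$. We obtain $d-\beta\mu\le\alpha\mu/t$ and $\omega+d\le\alpha+(1+\beta)t$. These imply
$$
(d-\beta\mu)(\omega+d)\le\alpha(\mu+d),
$$
the case $d<\beta\mu$ being trivial. Since $\omega-\mu=v(1-A)$, this reads
$$
d\le\alpha+\beta\mu-\frac{\alpha v(1-A)}{\omega+d}.\tag{13}
$$
For fixed $d$, the right side increases with $x$. Hence (13) also holds with $\bar d$ in place of $d$.

**Averaging.** Let $D=\mathbb E\bar d$ and $w=v\,\mathbb EA<v$, and let $M=\mathbb E\mu=1+w$. Since $T(0)<0=\mathbb ET$, the variable $x$ is not identically zero. Hence $M>0$ and $0<D\le1$.

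Both $1-A$ and $1/(\omega+\bar d)$ decrease in $x$. The correlation inequality and Jensen's inequality turn (13) into
$$
(D-\beta M)(1+v+D)\le\alpha(M+D).
$$
Now let $t$ solve $t+\delta(t)=1+v+D$, and use the tangent at this point. Then $1+v+D=\alpha+(1+\beta)t$, and the last inequality reduces to
$$
D\le M\,\delta(t)/t.\tag{14}
$$

**Conclusion.** Suppose that $M+2D\ge2$, that is, $1-2D\le w$. Then $1+v+D>3/2>1+\delta(1)$, so $t>1$. By (8) and (14), $D/M<1/(1+t)$. Therefore
$$
1+v+D<1+t-\frac1{1+t}<\frac MD-\frac DM .
$$
Multiplying by $D$ and using $1/M\ge1-w$, we find
$$
vD<(1-2D)(1+D)+w(1+D^2)\le w(2+D+D^2).\tag{15}
$$
In particular, $w>0$. Both $A$ and $1/k-v$ increase in $x$, so (12), the correlation inequality and Jensen's inequality give
$$
D\ge\mathbb E(T+d)\ge\mathbb EA\cdot\mathbb E(1/k-v)\ge\frac{\gamma\,\mathbb EA}{1-\mathbb EA}.
$$
Equivalently, $vD\ge w(\gamma+D)$. The first inequality in (15) now forces $D<1/2$, and the second gives $\gamma<2+D^2<9/4$. But $c>9/4$ implies $\gamma>5/2$, a contradiction. ∎

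### Proof of Theorem 1

We may assume that $c\ge2$. We first record a mixture representation.

A nonpositive power of $s_g$, $s$ or $1+s$ is the Laplace transform of a positive measure. Hence, if all these powers in (1) are nonpositive, $\pi$ is a mixture of products of gamma densities with shapes $c_g$. A gamma variable of shape $c_g<c$ is the product of one of shape $c$ and an independent beta variable. Thus $\pi$ is a mixture, over $(\theta_1,\dots,\theta_p)$, of the laws
$$
u_j=U_j/\theta_j^2,\qquad U_j\sim\operatorname{Gamma}(c,1/2)\text{ independently}.\tag{16}
$$

**Part (a).** We expand the risk at large signals, in the spirit of Berger (1976). Let $\Sigma=(X'X)^{-1}$ and $\Omega=\Sigma W\Sigma$, and let $\mathsf m$ be the marginal density of $z=\hat b^{\rm OLS}$. Then $\hat b=z+\Sigma\nabla\log\mathsf m(z)$. Stein's identity shows that the risk difference is $\mathbb E_b\mathcal D[\mathsf m](z)$, where
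$$
\mathcal D[\mathsf m]=\sum_{i,j}\Omega_{ij}\Big(\frac{2\partial_{ij}\mathsf m}{\mathsf m}-\frac{\partial_i\mathsf m\,\partial_j\mathsf m}{\mathsf m^2}\Big).
$$
Since $\mathsf m$ is a mixture of centered normal densities with covariance at least $\Sigma$, we have $|\mathcal D[\mathsf m](z)|\le C(1+\|z\|^2)$.

Let $\pi_\infty(u)=\pi(u)(1+1/s)^{a_1+a_2}$ and
$$
h(x)=\int\prod_jN(x_j;0,u_j)\,\pi_\infty(u)\,du .
$$
Under $\pi_\infty$, the total $s$ has density proportional to $s^{-a_2-1}$, and the allocations are unchanged. Thus $h$ is homogeneous of degree $-p-2a_2$. Using $|x_j|N(x_j;0,u_j)\le1$ for all but the largest coordinate and integrating over $s$ gives
$$
h(x)\prod_j|x_j|\le C\|x\|_\infty^{-2a_2}.\tag{17}
$$

Let $h_r(x)$ be $r^{p+2a_2}$ times the prior density of $b$ at $rx$. It is given by the same integral as $h$, with the extra factor $\{s/(s+r^{-2})\}^{a_1+a_2}$, which increases to one. These integrals are Laplace transforms in $(x_j^2)$. Hence $h_r\to h$ locally uniformly, with all derivatives, off the coordinate hyperplanes.

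The function $r^{p+2a_2}\mathsf m(r\,\cdot)$ is the convolution of $h_r$ with the $\operatorname{Normal}(0,\Sigma/r^2)$ density. Since $h_r$ has total mass $r^{2a_2}$, the contribution from outside any neighborhood of $x$ is exponentially small. The convolution therefore converges to $h$ in the same sense. Together with the polynomial bound on $\mathcal D[\mathsf m]$, this shows that the limit in the theorem is $\mathcal D[h](x)$ whenever all $x_j\ne0$.

The function $h$ is even in each coordinate. Averaging $\mathcal D[h]$ over sign changes of $x$ therefore removes the terms with $i\ne j$. It suffices to find $x$ at which every diagonal term is positive.

Put $t_0=1+2a_2/p$. The function $h(x)\prod_jx_j^{t_0}$ is homogeneous of degree zero, and by (17) it attains its maximum in the open positive orthant. At a maximizer, $-x_j\partial_jh/h=t_0$ for every $j$.

The power of $s$ in $\pi_\infty$ is $-Ga_G-a_2$, and the factor $1+s$ is absent. Thus (16) applies to $\pi_\infty$ for every $a_1$, with a $\sigma$-finite mixing measure. Let $\langle\cdot\rangle$ denote the normalized mixing measure given $x$, and put $t_j=t(\theta_jx_j)$. Then $\langle t_j\rangle=t_0$, and two applications of Jensen's inequality give
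$$
x_j^2\Big\{\frac{2\partial_{jj}h}h-\frac{(\partial_jh)^2}{h^2}\Big\}
=2\big\langle t_j(t_j+\delta(t_j)-1)\big\rangle-\langle t_j\rangle^2
\ge\langle\Phi(t_j)\rangle\ge\Phi(t_0).
$$
Finally, $\Phi(t_0)\ge t_0\{t_0-1+\Delta(c)\}>0$.

**Part (b).** Now (16) applies to $\pi$ itself. With $\langle\cdot\rangle$ denoting posterior expectation, Stein's identity gives
$$
\mathcal R(b)=p+\mathbb E_b\mathcal D(y),\qquad
\mathcal D(y)=\sum_j\big\{2\langle A_{\theta_j}(y_j)\rangle-\langle\psi_{\theta_j}(y_j)\rangle^2\big\}\ge\sum_j\langle S_{\theta_j}(y_j)\rangle.\tag{18}
$$
The sum $\sum_j\langle T_{\theta_j}(y_j)\rangle$ is twice the posterior mean of the derivative of the log likelihood in $\log s$. We integrate by parts in $s$, as Aguilar et al. (2025) do in proving their Theorem 1. This gives
$$
\sum_j\langle T_{\theta_j}(y_j)\rangle=2\Big\langle\frac{(a_1+a_2)s}{1+s}-a_1\Big\rangle\ge-2a_1\Big\langle\frac1{1+s}\Big\rangle\ge-2c\sum_j\langle\kappa_j\rangle ,
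$$
because $a_1\le cp$ and $1/(1+s)\le\kappa_j$.

Let $k_\theta(y)=\psi_\theta(y)/y\le1$ and $\mu_\theta(y)=y\psi_\theta(y)$. Then $T_\theta\le\mu_\theta-1+k_\theta$, and $2c+1<7$. Put $\lambda=\Phi'(1)>0$ and
$$
H_\theta(y)=B^2S_\theta(y)-\lambda\{\mu_\theta(y)-1+7k_\theta(y)\}.
$$
The preceding bounds show that $B^2\mathcal D(y)\ge\sum_j\inf_\theta H_\theta(y_j)$. By (10), we always have $H_\theta(y)\ge-2B^2-\lambda(y^2+7)$.

Now let $B\to\infty$, with $|y-B|\le\sqrt B$ and $\theta$ arbitrary. Passing to subsequences, there are two cases.

- If $\theta y\to x<\infty$, then (9) and (10) give $H_\theta(y)\to\Phi(t(x))-\lambda\{t(x)-1\}$. By convexity, this is at least $\Phi(1)=\Delta(c)$.
- If $\theta y\to\infty$, then $\mu_\theta(y)\to\infty$, because $\psi_\theta$ increases in $\theta$. Since $y^2S_\theta\ge\mu_\theta(\mu_\theta-2)$, we get $H_\theta(y)\to\infty$.

Hence $\inf_\theta H_\theta(y)\ge\Delta(c)/2$ on $|y-B|\le\sqrt B$ for all large $B$. Under $b_j=B$, the complementary event has probability at most $2e^{-B/2}$. For a sufficiently large $B=B(c)$, it follows that $\mathbb E_b\mathcal D\ge p\Delta(c)/(4B^2)$. ∎

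### Proof of Theorem 2

We first treat a single group with a general prior on its scale.

**Lemma 1.** *Let $c>c_\star$. Consider a sequence of problems $y\sim\operatorname{Normal}(b,I_m)$ with $m\to\infty$. Under the prior, $\theta$ has law $\rho(\theta)\,d\theta/\theta$, where $\rho$ may vary along the sequence. Given $\theta$, the coefficients are independent with density $\theta f_\circ(\theta\,\cdot)$. Suppose that, for some $\epsilon_m\to0$,*
$$
\Big|\frac{\theta\rho'(\theta)}{\rho(\theta)}\Big|\le\epsilon_mm(1+\theta^2),\qquad\int_1^\infty\rho(\theta)\frac{d\theta}\theta\le e^{\epsilon_mm}\rho(1).\tag{19}
$$
*Along any sequence of true vectors, the posterior mean eventually has risk less than $m$. If $\|b\|_1=o(m)$, its risk is $o(m)$.*

*Proof.* Put $\bar b=\|b\|_1/m$ and $\bar y=\|y\|_1/m$. Passing to subsequences, we may assume that $\bar b$ has a limit in $[0,\infty]$.

**Large signals.** Consider first any deterministic sequence of observations with $\bar y\to\infty$. Define $\hat\theta$ by $m^{-1}\sum_jt(\hat\theta y_j)=1$. Then $1\le\hat\theta\bar y\le C$, so $\hat\theta\to0$.

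Write $\theta=z\hat\theta$. Since $\psi_\circ$ is increasing, $m^{-1}\sum_jt(\theta y_j)$ is at least $z$ for $z\ge1$ and at most $z$ for $z\le1$. By (9) and (10),
$$
|T_\theta(y_j)+1-t(\theta y_j)|\le4z\hat\theta\qquad(\theta\le1).
$$
Let $\Pi(z)$ be the posterior density of $\log z$. Its logarithmic derivative in $\log z$ is $-\sum_jT_\theta(y_j)+\theta\rho'/\rho$. Fix a small $\zeta>0$. For some $c_\zeta>0$, this derivative is eventually at least $c_\zeta m$ on $z\le1-\zeta$, and at most $-c_\zeta mz$ on $1+\zeta\le z\le1/\hat\theta$.

Monotonicity on these ranges bounds $\Pi(1\pm2\zeta)$ by a constant. The density therefore decays exponentially beyond these two points, and
$$
\big\langle(z-1)^2\mathbf 1_{\{\theta\le1\}}\big\rangle\to0,\qquad \Pi(1/\hat\theta)\le e^{-c'm/\hat\theta}
$$
for some $c'>0$. By (11) with $\Theta=1$ and (19), the posterior probability of $\theta>1$ is at most $e^{(c+\epsilon_m)m}\Pi(1/\hat\theta)$. Since $|y_j|\le Cm/\hat\theta$, Equation (10) shows that this region contributes $o(\hat\theta^2)$ to each posterior mean in (18).

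On $\theta\le1$ we use (9), (10) and the continuity of $\psi_\circ$ and $A_\circ$ on $[-\infty,\infty]$. Uniformly in $j$,
$$
\langle\psi_\theta(y_j)\rangle=\hat\theta\{\psi_\circ(\hat\theta y_j)+o(1)\},\qquad\langle A_\theta(y_j)\rangle=\hat\theta^2\{A_\circ(\hat\theta y_j)+o(1)\}.
$$
Let $\mathbb E_m$ denote the average over the points $\hat\theta y_j$, so that $\mathbb E_mt=1$. The correlation inequality and concavity of $\delta$ give
$$
\mathbb E_mS_\circ\le\mathbb E_mk\cdot\mathbb E_m\{t+2\delta(t)-2\}\le\Delta(c)\,\mathbb E_mk\le\frac{\Delta(c)}{\gamma+1}<0 .
$$
The third inequality uses $\mathbb E_m(1/k)\le\gamma+1$, which follows from (6). Hence there is $\eta=\eta(c)>0$ such that eventually
$$
\mathcal D(y)\le-\eta m/\bar y^2.\tag{20}
$$

Now let $\bar b\to\infty$. Since the sequence of observations was arbitrary, (20) eventually holds uniformly on $\{\bar b/2\le\bar y\le2\bar b\}$. The complement has probability at most $\Pr(\|\varepsilon\|^2>m\bar b^2/4)\le e^{-m\bar b^2/20}$. Using $\mathcal D(y)\le2\|y\|^2$ and the Cauchy–Schwarz inequality, we conclude that eventually
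$$
\mathbb E_b\mathcal D\le-\frac{\eta m}{8\bar b^2}+C(m\bar b)^2e^{-m\bar b^2/40}<0 .
$$

**Bounded signals.** Suppose that $\bar b\to\bar b_\infty<\infty$. Along a subsequence, the empirical law of the $b_j$ converges weakly to the law of a variable $V$. Put $e_0=\bar b_\infty-\mathbb E|V|\ge0$ and $Y=V+Z$, with $Z$ an independent standard normal variable. Define
$$
\Lambda_m(\theta)=\frac1m\sum_j\log f_\theta(y_j),\qquad L_m(\theta)=\frac1m\sum_j\{\varepsilon_j-\psi_\theta(y_j)\}^2 .
$$
By convexity, $\|\hat b-b\|^2\le m\langle L_m(\theta)\rangle$.

By (9) and (10), $\psi_\theta(y)\to\theta$ as $y\to\infty$. Thus $\log f_\theta(y)+\theta|y|=o(|y|)$, and this function is uniformly integrable along the sequence. Also $\bar y\to\mathbb E|Y|+e_0$. Using Stein's identity for the second limit, we obtain in probability
$$
\Lambda_m(\theta)\to\Lambda(\theta):=\mathbb E\log f_\theta(Y)-\theta e_0,\qquad L_m(\theta)\to L(\theta):=1+\mathbb ES_\theta(Y).
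$$
The convergence is locally uniform in $\theta$, because $|T_\theta(y)|\le1+\theta(|y|+1+\theta)$ and $\psi_\theta$ is $2$-Lipschitz in $\theta$.

The quantities $\bar y$, $\Lambda_m(\theta)$ and $L_m(\theta)^{1/2}$ are $O(m^{-1/2})$-Lipschitz functions of $\varepsilon$. By Gaussian concentration, fixed deviations from the limits have exponentially small probability. Since $mL_m(\theta)\le(\|b\|+\|y\|)^2$ has moments polynomial in $m$, we may ignore these events. We may likewise ignore sets of exponentially small posterior mass.

Let $\Lambda^*=\sup\Lambda$ and fix $\zeta>0$. By (19), $\rho(\theta)=\rho(1)e^{o(m)}$ on compact sets. The normalizing constant of the posterior is therefore eventually at least $\rho(1)e^{m(\Lambda^*-\zeta/2)}$.

For $\theta\le1$ we have $f_\theta\le\theta f_\circ(0)$ and $\rho(\theta)\le\rho(1)\theta^{-2\epsilon_mm}$. Hence $(0,\theta_0)$ has exponentially small posterior mass for a small fixed $\theta_0$. The prior mass of $[\theta_0,\infty)$ is at most $\rho(1)e^{o(m)}$. All but exponentially small posterior mass thus lies in
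$$
N_\zeta=\{\theta\ge\theta_0:\Lambda_m(\theta)\ge\Lambda^*-\zeta\}.
$$
To locate this set, we use the following consequence of Jensen's inequality:
$$
\log\frac{f_\theta(y)}{N(y;0,1)}\ge\frac12\,\mathbb E\Big(\frac{y^2U}{\theta^2+U}-\frac U{\theta^2}\Big).\tag{21}
$$

*The case $\bar b_\infty>0$.* We claim that $\limsup_{\theta\to\infty}\Lambda(\theta)<\Lambda^*$. This is clear if $e_0>0$. If $e_0=0$, then $\mathbb EY^2>1$, and Fatou's lemma bounds the upper limit by $\mathbb E\log N(Y;0,1)$. This bound is either $-\infty$ or, by (21), strictly below $\Lambda(\theta)$ for large $\theta$. The claim follows.

Since also $\Lambda(0+)=-\infty$, the maximizers of $\Lambda$ form a nonempty compact set. At each maximizer,
$$
0=\theta\Lambda'(\theta)=-\mathbb ET_\theta(Y)-\theta e_0 ,
$$
so Proposition 2 gives $L(\theta)<1$. By (11), $\Lambda_m(\theta)\le\Lambda_m(\Theta)+c/\Theta^2$ for all $\theta\ge\Theta$. For small $\zeta$, the set $N_\zeta$ therefore lies in a compact neighborhood of the maximizers on which $L\le1-\eta$, for some $\eta>0$. The risk is at most $m\{1-\eta+o(1)\}$.

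*The case $\bar b_\infty=0$.* Here $Y=Z$. Positivity of the Kullback–Leibler divergence and (21) give $\Lambda(\theta)<\Lambda^*=\Lambda(\infty)$ for every $\theta$. For fixed $\Theta$ and small $\zeta$, we thus have $N_\zeta\subset(\Theta,\infty)$. On $N_\zeta$, Equation (11) yields
$$
\frac1m\sum_j\{\psi_\theta(y_j)-\psi_\Theta(y_j)\}^2\le2(c/\Theta^2+\zeta).
$$
The risk is therefore at most $m\{2L(\Theta)+4c/\Theta^2+4\zeta+o(1)\}$. Finally, $L(\Theta)=\mathbb E\{Z-\psi_\Theta(Z)\}^2\to0$ as $\Theta\to\infty$. Hence the risk is $o(m)$. ∎

**Parts (a) and (b).** Write $m=p_g$, $a=a_G$ and $\nu=a_1+a_2$. For large $C$, condition (2) ensures that $\nu\le m$ and $mc\ge a+1$.

Condition on the variances outside group $g$, and put $s_0=1+s-s_g\ge1$. By (1), $s_g/s_0\sim\operatorname{BetaPrime}(a,\nu-a)$, independently of $\varphi_g$. Let $\Gamma_\alpha$ denote a gamma variable with shape $\alpha$ and unit rate. The beta-gamma identity gives the representation
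$$
u_{gl}=U_l/\theta^2,\qquad\xi:=\frac{\theta^2}2=\frac{\Gamma_{\nu-a}}{s_0Z_0},\qquad Z_0\sim\operatorname{Beta}(a,mc-a),
$$
in which the $U_l$, $\Gamma_{\nu-a}$ and $Z_0$ are independent. Consequently,
$$
\rho(\theta)\propto\xi^{\nu-a}\int_0^1z^{\nu-1}(1-z)^{mc-a-1}e^{-s_0\xi z}\,dz\propto\xi^{-a}\Psi(\xi),\qquad
\Psi(\xi)=\mathbb E\Big(1-\frac{\Gamma_\nu}{s_0\xi}\Big)_+^{mc-a-1}.
$$
The integral decreases in $\xi$, while $\Psi$ increases. Hence $|\theta\rho'|\le2\nu\rho$. Moreover, $\Psi\le1$ and
$$
\Psi(1/2)\ge\frac12\Pr\Big(\Gamma_\nu\le\frac1{4mc}\Big)\ge\frac{(4mc)^{-\nu}}{2e\,\Gamma(\nu+1)}\ge\frac{(8cm^2)^{-\nu}}6 .
$$
It follows that
$$
\int_1^\infty\rho(\theta)\frac{d\theta}\theta\le\frac3a(8cm^2)^\nu\rho(1).
$$
Both bounds on $\rho$ are preserved when we mix over $s_0$. They therefore hold for the prior of group $g$ given the other observations $y_{-g}$.

The estimate $\hat b_g$ is the posterior mean for this conditional prior and the data $y_g$. Under the true model, $y_g$ is independent of $y_{-g}$. If (a) or (b) failed for arbitrarily large $C$, we could choose a sequence of problems and values of $y_{-g}$ for which the conditional risk violates the claim. Along this sequence, (2) gives $m\to\infty$ and (19), contradicting Lemma 1.

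If $X'X=nI$, rescaling the coefficients replaces $s_0$ by $ns_0\ge1$, and the argument is unchanged.

**Part (c).** Under full coupling, (1) gives $u_j=U_j/\theta^2$ for all $p$ coordinates, with $\theta^2/2\sim\operatorname{Gamma}(a_2,1)$. Thus $\rho(\theta)\propto\theta^{2a_2}e^{-\theta^2/2}$. This satisfies (19) with $m=p$, so Lemma 1 applies. ∎

### Proof of Proposition 3

Write $a=a_G=e^{-q}<1/4$. Given the variances outside group $g$, the prior density of $s_g$ is proportional to $s_g^{a-1}w(s_g)$, with $w$ decreasing. The likelihood of $y_g$, relative to its value at $u_g=0$, lies between $e^{-s_g/2}$ and $(1+s_g)^{-1/2}e^{\|y_g\|^2/2}$.

Let $I_0=\int_0^1z^{a-1}w(z)\,dz$. Since $w$ decreases,
$$
\int_0^1z^aw(z)\,dz\le aI_0,\qquad\int_1^\infty z^{a-3/2}w(z)\,dz\le4w(1)\le4aI_0 .
$$
Because $1-\kappa_{gl}\le\min(1,s_g)$, we obtain
$$
\|\hat b_g\|\le\|y_g\|\,\mathbb E\{\min(1,s_g)\mid y\}\le5a\,e^{(1+\|y_g\|^2)/2}\|y_g\| .
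$$
With probability at least $1/2$, we have $\|\varepsilon_g\|^2\le2p_g\le q/4$. On this event $\|y_g\|^2\le q$, so $\|\hat b_g\|\le\sqrt q/4$. The loss is then at least $q/16$. ∎

### Proof of Proposition 4

Let $s'=s-u_i$ and $s_g'=s_g-u_i$. By (1), given $y$ and the other variances, $u_i$ has density proportional to $u^{c_g-1}N(y_i;0,1+u)\,w(u)$, where
$$
w(u)=\Big(1+\frac u{s_g'}\Big)^{a_G-p_gc_g}\Big(1+\frac u{s'}\Big)^{a_1-Ga_G}\Big(1+\frac u{1+s'}\Big)^{-a_1-a_2}.
$$
Theorem 1(b) of Aguilar et al. (2025) states that, along these observations, $\Pr(\max_{j\in J}\kappa_j>\epsilon\mid y)\to0$ for every $\epsilon\in(0,1)$. Since group $g$ meets $J$, it follows that $s'\ge s_g'\to\infty$ in posterior probability.

As $s_g'\to\infty$, we have $w\to1$ locally uniformly. Also $w\le2^{a_1}$ once $s'\ge1$. The function $u^{c_g-1}N(y_i;0,1+u)$ is integrable exactly when $c_g<1/2$. In that case, dominated convergence and the substitution $\kappa=1/(1+u)$ give the stated density. For $y_i=0$ it is the $\operatorname{Beta}(1/2-c_g,c_g)$ density, with mean $1-2c_g$.

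If $c_g\ge1/2$, the normalizing constant diverges by Fatou's lemma, while the integral over each bounded interval stays bounded. Hence $u_i\to\infty$ and $\kappa_i\to0$ in posterior probability. ∎
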